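\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-2}
\usepackage{amsthm,bbm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{The bath size needed for emergent state designs under few-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measuring the bath of a subsystem at infinite temperature in a random basis produces an approximate quantum state $k$-design, provided the bath is large enough. For a large subsystem of $N_A$ qubits this takes at least about $kN_A$ bath qubits. We ask how many are needed if the design only has to convince observers who measure the $k$ copies separately, but adaptively and with full knowledge of the ensemble. If $1\ll k\ll 2^{N_A/4}$ and the subsystem is maximally mixed up to trace distance $o(1/k)$, the answer at constant error is $N_A+k(1-\gamma)/\ln2+O(\sqrt k)$, where $\gamma$ is Euler's constant. Each order of the design therefore costs about $0.61$ bath qubits, independently of $N_A$. Across the threshold the error follows a Gaussian profile, which Haar-random bases attain and no basis improves. We also determine the threshold for joint measurements on any fixed number of copies, and give bounds at finite temperature that match to leading order when the entanglement spectrum is concentrated.
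\end{abstract}

\maketitle

Suppose that a system in a pure state $\ket\Psi$ is divided into a subsystem $A$ of dimension $d_A$ and a bath $\bar A$ of dimension $M$. A measurement of the bath in an orthonormal basis $\{\ket z\}$ prepares, with probability $p_z$, a pure state $\ket{\psi_z}$ on $A$. The moment operators of this post-measurement ensemble are
\begin{align}
M^{(k)}_{\Psi}=\sum_{z=1}^M p_z\proj{\psi_z}^{\otimes k}.
\end{align}
In many systems at infinite temperature they are close, in trace distance $D$, to the moments $M^{(k)}_{\mathrm{Haar}}$ of a uniformly random state. The ensemble is then an approximate quantum state $k$-design \cite{Choi,Cotler,Ho,Review}. Wilming and Roth \cite{WR} traced this back to ordinary thermalization: if the reduced state $\rho_A$ is sufficiently close to $\id/d_A$ and $M\gtrsim d_A^{2k-1}$, up to factors polynomial in $k$, $\ln d_A$ and the inverse error, then most bases induce such a design.

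A condition of this kind on the bath cannot be avoided. The operator $M^{(k)}_\Psi$ has rank at most $M$, so that
\begin{align}\label{eq:rank}
D\big(M^{(k)}_\Psi,M^{(k)}_{\mathrm{Haar}}\big)\geq 1-M\Big/\binom{d_A+k-1}{k}.
\end{align}
A subsystem that contains $40\%$ of the qubits of a large system can be perfectly thermal, but it cannot carry even a $2$-design.

However, the test behind \eqref{eq:rank} projects onto the span of the vectors $\ket{\psi_z}^{\otimes k}$, and this is a joint operation on $k$ copies of $A$. Experiments such as that of Ref.~\cite{Choi} measure one copy per run and afterwards combine runs with the same outcome $z$. This suggests a question that does not seem to have been asked. \emph{How large must the bath be for thermalization to imply a $k$-design, if only a few of the $k$ copies can be measured jointly?}

To make it precise, divide $k=jm$ copies into $m$ batches of size $j$. Call an operator on $(\mc H_A^{\otimes j})^{\otimes m}$ \emph{$j$-separable} if it is a sum of tensor products of $m$ positive semidefinite operators, one for each batch. As for other restricted classes of measurements \cite{MWW}, define
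\begin{align}\label{eq:Dj}
D_j(\rho,\rho')=\max_E\ \Tr[E(\rho-\rho')],
\end{align}
where both $E$ and $\id-E$ must be $j$-separable. This is a metric on states with $D_j\leq D$ and $D_k=D$. It bounds the bias of every protocol that acts on the batches one at a time and passes only classical information between them, for any number of rounds. The observer is not told $z$, but knows $\ket\Psi$ and the basis and has unlimited computing power.

The answer involves the constants
\begin{align}
I_j=j\Big(\sum_{n=1}^j\frac1n-\gamma\Big)-\ln j!\,,\qquad
\sigma_j^2=j^2\sum_{n>j}\frac1{n^2},
\end{align}
where $\gamma$ is Euler's constant. With $\Phi$ the standard normal distribution function, set
\begin{align}\label{eq:F}
F(S)=\Phi\!\left(\frac{jS+mI_j-\ln M}{\sigma_j\sqrt m}\right).
\end{align}

\begin{theorem}\label{thm:main}
For every $j\in\mathbb N$ there is a constant $C_j$ with the following property. Let $k=jm$ with $m\geq2$, let $M\geq d_A$, and suppose that $D(\rho_A,\id/d_A)\leq\delta$. Put
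\begin{align}
\eta=C_j\left(\frac{\ln k}{\sqrt k}+\frac{k^2}{\sqrt{d_A}}\right)+\sqrt{2k\delta}.
\end{align}
(a) For every basis of the bath,
\begin{align}
D_j\big(M^{(k)}_\Psi,M^{(k)}_{\mathrm{Haar}}\big)\geq F(\ln d_A)-\eta.
\end{align}
(b) For a Haar-random basis, with probability at least $1-\e^{-M}$,
\begin{align}
D_j\big(M^{(k)}_\Psi,M^{(k)}_{\mathrm{Haar}}\big)\leq F(\ln d_A)+\eta.
\end{align}
\end{theorem}

For fixed $j$, the remainder $\eta$ is small when $1\ll k\ll d_A^{1/4}$ and $k\delta\ll1$. In this regime the theorem determines the error of a random basis and shows that no other basis does better. In terms of the numbers $N_A$ and $N_{\bar A}$ of qubits, the error drops from one to zero at
\begin{align}\label{eq:qubits}
N_{\bar A}=jN_A+c_jk+O(\sqrt k),\qquad c_j=\frac{I_j}{j\ln2}.
\end{align}
Here $c_1=(1-\gamma)/\ln2\approx0.610$, $c_2\approx0.831$, $c_3\approx0.951$, and $c_j\to1/\ln2$ as $j\to\infty$. Only the copies that are measured jointly cost $N_A$ bath qubits each.

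As an example, let $A$ contain a fixed fraction $f<1/2$ of $N$ qubits, let $\delta=o(1/N)$, and take $j=1$ and $k=\lfloor cN\rfloor$. If
\begin{align}
c<c_*=(1-2f)/c_1\approx1.64\,(1-2f),
\end{align}
the error tends to zero for almost all bases. If $c>c_*$, it tends to one for all bases. The $40\%$ subsystem above, which fails a joint test on two copies, thus passes all single-copy tests on $0.32N$ copies. The same conclusion holds with high probability for a Haar-random $\ket\Psi$ measured in the computational basis, because its distribution is invariant under bath unitaries and $\bE D(\rho_A,\id/d_A)\leq\frac12\sqrt{d_A/M}$ \cite{PSW}.

Since Ref.~\cite{WR}, the bounds on the bath have been improved and Haar randomness has been replaced by $2k$-designs \cite{Ghosh,Mok}. These results control the trace distance and are therefore subject to \eqref{eq:rank}. Goldstein \emph{et al.}~\cite{Goldstein} had earlier treated random bases for a test function fixed in advance, whereas the test in \eqref{eq:Dj} is chosen after the basis. It is also known that single-copy measurements need many copies to tell an exactly Haar-random state from the maximally mixed one \cite{CCHL,Harrow}.

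The closest relative of Theorem~\ref{thm:main} is information locking \cite{HLSW,DFHL}. In particular, Ref.~\cite{AHH} discusses a proposal to hide the label of a mixture of $d\,\mathrm{polylog}\,d$ random product states from local measurements. The number $1-\gamma$ is the large-dimension limit of the accessible information of the Haar ensemble \cite{JRW}. To our knowledge, the threshold \eqref{eq:qubits}, its optimality among all ensembles and the profile \eqref{eq:F} are new.

\emph{Finite temperature.}
For a general density matrix $\omega$, the role of the Haar ensemble is taken by the Scrooge ensemble \cite{JRW,Goldstein,Mok}. Its moments are
\begin{align}\label{eq:scrooge}
M^{(k)}_\omega=\bE\Big[\norm{g}^{2-2k}\proj{g}^{\otimes k}\Big],
\end{align}
where $g=\sqrt\omega\,\xi$ and $\xi$ is a standard complex Gaussian vector. Theorem~\ref{thm:main} is the case $\omega=\id/d_A$ of the following statement.

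\begin{theorem}\label{thm:general}
Let $k=jm$ with $m\geq2$. Let $\omega$ be a state on $A$ with rank $r\leq M$ and largest eigenvalue $\lambda$, and suppose that $D(\rho_A,\omega)\leq\delta$. Put
\begin{align}
\eta=C_j\left(\frac{\ln k}{\sqrt k}+k^2\sqrt\lambda\right)+\sqrt{2k\delta},
\end{align}
with a suitable constant $C_j$ depending only on $j$. Then
\begin{align}
F\big(\ln\tfrac1\lambda\big)-\eta\leq D_j\big(M^{(k)}_\Psi,M^{(k)}_\omega\big)\leq F(\ln r)+\eta.
\end{align}
The lower bound holds for every basis. The upper bound holds with probability at least $1-\e^{-M}$ for a Haar-random basis.
\end{theorem}

Suppose that the eigenvalues of $\rho_A$ outside $[\e^{-S-b},\e^{-S+b}]$ have total weight at most $\delta$. Let $\omega$ be the normalized restriction of $\rho_A$ to this window, so that $r\leq\e^{S+b}$ and $\lambda\leq\e^{-S+b}/(1-\delta)$. If $k\to\infty$ while $k\delta\to0$ and $k^4\e^{b-S}\to0$, the transition occurs at
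\begin{align}
\ln M=jS+mI_j+O(b+\sqrt k).
\end{align}
For instance, if $\rho_A$ is a tensor power of a fixed single-site Gibbs state and $k=O(N_A)$, Hoeffding's inequality lets us take for $S$ the entropy of $\rho_A$ and $b=N_A^{2/3}$. The temperature then enters only through the entropy, and the cost per copy is unchanged.

\emph{Where the threshold comes from.}
We first give a heuristic account for $j=1$ at infinite temperature. Measuring one copy in a random basis reveals about $1-\gamma$ nats about $z$. After $k-1$ copies, about $M\e^{-(k-1)(1-\gamma)}$ candidates remain. The observer does not have to single out one of them. As soon as there are far fewer than $d_A$, they span a small subspace. The last copy lies in this subspace if the state came from the ensemble, and is almost orthogonal to it if the state is Haar random. Fluctuations in the information gained produce the Gaussian profile.

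The main work is to show that nothing better is possible, although the measurement can be tailored to the ensemble. One cannot hope that all product vectors have nearly the same weight under $M_\Psi^{(k)}$ and $M^{(k)}_{\mathrm{Haar}}$, since $\ket{\psi_z}^{\otimes k}$ has far too much. But both outcome distributions are normalized, so it is enough to show that outcomes do not have too \emph{little} weight, as in Ref.~\cite{CCHL}. For this we may truncate the contribution of each $z$ at a level $T$. Product vectors have only $O(kd_A)$ parameters, so truncated averages converge uniformly once $M$ is somewhat larger than $Tkd_A$. It remains to see that truncation at $T\approx\e^{k(1-\gamma)}$ loses little weight, whichever separable measurement is used.

We now state three lemmas and combine them. Their proofs are in the appendices.

\emph{Imperfect thermalization.}
Like Ref.~\cite{WR}, we first pass to an exactly thermal state. The continuity bound given there requires $\delta\leq1/(2d_A)$, which is too restrictive for a large subsystem. The following one does not involve the dimension.

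\begin{lemma}[Dimension-free continuity]\label{lem:cont}
If two unit vectors $\ket\Psi,\ket{\Psi'}$ are measured in the same basis of the bath, then
\begin{align}
D\big(M^{(k)}_\Psi,M^{(k)}_{\Psi'}\big)&\leq\sqrt{2k\,(1-|\braket{\Psi}{\Psi'}|)}\nonumber\\
&\leq\sqrt k\,\norm{\Psi-\Psi'}.
\end{align}
Moreover, $D(M^{(k)}_\rho,M^{(k)}_\omega)\leq\sqrt{2kD(\rho,\omega)}$ for any two states $\rho,\omega$ on $A$.
\end{lemma}

By the last statement, the target in Theorem~\ref{thm:general} may be replaced by the Scrooge ensemble of $\rho_A$ at the price of a further $\sqrt{2k\delta}$.

\emph{A test for arbitrary ensembles.}
Let $X_1,X_2,\ldots$ be independent with density $x^j\e^{-x}/j!$ on $(0,\infty)$, and put
\begin{align}
L_n=\sum_{i=1}^n\ln\frac{X_i^j}{j!}.
\end{align}
This will describe the information gained from $n$ batches. The mean and variance of $\ln X_i$ are the values of the digamma and trigamma functions at $j+1$. Each summand therefore has mean $I_j$ and variance $\sigma_j^2$, and all its moments are finite. Note that $I_j>0$, because it is the relative entropy of the law of $X_i$ with respect to the exponential law.

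\begin{lemma}[Small ensembles are detected]\label{lem:test}
Let $k=jm$ with $m\geq2$, and let $\omega$ have largest eigenvalue $\lambda$. Let $M^{(k)}$ be the moment operator of any ensemble of at most $M$ pure states in the support of $\omega$. Then for all $T>0$
\begin{align}
D_j\big(M^{(k)},M^{(k)}_\omega\big)\geq{}&\Prob[L_{m-1}\geq\ln T+j\ln m]\nonumber\\
&-\frac{j!\,\lambda^jM}{T}-\frac3m-5k^2\sqrt\lambda.
\end{align}
\end{lemma}

The test is the one sketched above. It applies the same fixed measurement to the first $m-1$ batches and adapts only the last one.

\emph{Random bases against arbitrary tests.}
The weight lost by a smooth truncation at level $T$ will be bounded in terms of
\begin{align}
\epsilon_T=\bE\left[\frac{\e^{L_m}}{T+\e^{L_m}}\right].
\end{align}

\begin{lemma}[Random bases pass all separable tests]\label{lem:random}
Let $k=jm$ with $m\geq2$, and let $\rho_A=\omega$ have rank $r$ and largest eigenvalue $\lambda$. Suppose that $R:=M/r^j\geq m$, and fix $T\geq1$. For a Haar-random basis, with probability at least $1-\e^{-M}$,
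\begin{align}
D_j\big(M^{(k)}_\Psi,M^{(k)}_\omega\big)\leq\epsilon_T+C\sqrt{\frac{Tk\ln R}{R}}+Ck^2\sqrt\lambda,
\end{align}
where $C$ is an absolute constant.
\end{lemma}

This bound is also useful for small $k$. For $j=1$ we have $\epsilon_T\leq\bE\,\e^{L_m}/T=2^k/T$. So for fixed $k$ and fixed error, a sufficiently large maximally mixed subsystem only needs a bath that exceeds it by a constant number of qubits.

Truncating the information density is the standard route to soft covering and its second-order rates \cite{HanVerdu,WH}, and one-sided uniform bounds are familiar from the small-ball method \cite{KM}. The additional step needed here is an interpolation argument. It shows that, after summing over the outcomes of any separable measurement, the truncated weight hardly changes if each batch is given its own independent state. For independent batches, the generalized Wehrl inequality of Lieb and Solovej \cite{LS} identifies the worst measurement. It is the one used in Lemma~\ref{lem:test}, which is why the two bounds meet.

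\emph{Proof of Theorems~\ref{thm:main} and \ref{thm:general}.}
It suffices to prove Theorem~\ref{thm:general}. Implied constants depend only on $j$. By enlarging $C_j$ we may assume that $m$ exceeds any given function of $j$.

Since $r\leq M$, Uhlmann's theorem and the Fuchs--van de Graaf inequality give a purification $\ket{\Psi'}\in\mc H_A\otimes\mc H_{\bar A}$ of $\omega$ with $|\braket{\Psi}{\Psi'}|\geq1-\delta$. By Lemma~\ref{lem:cont}, replacing $\Psi$ by $\Psi'$ changes $D_j$ by at most $\sqrt{2k\delta}$ in every basis. We may thus assume $\rho_A=\omega$.

The Berry--Esseen theorem, together with the boundedness of $\Phi'(x)$ and $x\Phi'(x)$, gives
\begin{align}\label{eq:BE}
\Prob[L_n\geq x+h]=\Phi\Big(\frac{mI_j-x}{\sigma_j\sqrt m}\Big)+O\Big(\frac{1+|h|}{\sqrt m}\Big)
\end{align}
for $n\in\{m-1,m\}$, uniformly in $x,h\in\mathbb R$. For the lower bound, apply Lemma~\ref{lem:test} with $T=m\,j!\,\lambda^jM$, and use \eqref{eq:BE} with $x=\ln(\lambda^jM)$ and $h=(j+1)\ln m+\ln j!$.

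For the upper bound, let $R=M/r^j$. If $R<m^3$, then $F(\ln r)\geq1-O(m^{-1/2})$ and there is nothing to prove. Otherwise set $R'=\min\{R,\e^{2mI_j}\}$, which is at least $m^3$ for large $m$, and apply Lemma~\ref{lem:random} with $T=R'/m^3$. Since $(\ln x)/x$ decreases for $x\geq\e$,
\begin{align}
\frac{Tk\ln R}{R}\leq\frac{k\ln R'}{m^3}\leq\frac{2jI_j}{m}.
\end{align}
Furthermore $\epsilon_T\leq1/m+\Prob[L_m\geq\ln R'-4\ln m]$. By \eqref{eq:BE},
\begin{align}
\epsilon_T\leq\Phi\Big(\frac{mI_j-\ln R'}{\sigma_j\sqrt m}\Big)+O\Big(\frac{\ln m}{\sqrt m}\Big).
\end{align}
The first term equals $F(\ln r)$ if $R'=R$ and is $O(m^{-1/2})$ otherwise. This completes the proof.

\emph{Conclusions.}
For a large subsystem at infinite temperature and $1\ll k\ll d_A^{1/4}$, we have found how much bath is needed to turn thermalization into a $k$-design for observers who measure a fixed number of copies at a time. For single copies, designs of high order appear as soon as the bath is moderately larger than the subsystem. This is close to the condition $M\geq d_A$ without which the subsystem could not be maximally mixed at all.

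Lemma~\ref{lem:test} applies to arbitrary ensembles, so the same argument gives the smallest size $M_{\min}$ of any ensemble on $\CC^d$ whose $k$th moment is $\epsilon$-close to the Haar moment in $D_j$. For fixed $j$ and $\epsilon\in(0,1)$, as $m\to\infty$ with $d\geq k^5$,
\begin{align}
\ln M_{\min}={}&j\ln d+mI_j\nonumber\\
&-\sigma_j\sqrt m\,\Phi^{-1}(\epsilon)+O(\ln k).
\end{align}

Several questions remain. We have not tried to optimize the condition $k\ll d_A^{1/4}$, and we do not know the threshold when $k$ is comparable to $d_A$. Our observers keep no quantum information between batches, and it would be interesting to know how a small quantum memory changes \eqref{eq:qubits}. Finally, the proof uses the full Haar measure. Can an efficiently implementable basis reach the same threshold?

\clearpage
\appendix
\onecolumngrid

\section{Auxiliary lemmas}\label{app:aux}

Besides textbook facts, we use four results from the literature.

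\begin{enumerate}
\item[(F1)] \emph{Generalized Wehrl inequality} \cite[Theorem 2.1]{LS}. Let $v$ be a unit vector in the symmetric subspace of $(\CC^r)^{\otimes j}$, and let $u$ be a uniformly random unit vector in $\CC^r$. Then $\bE\varphi(|\braket{v}{u^{\otimes j}}|^2)\geq\bE\varphi(|u_1|^{2j})$ for every concave $\varphi:[0,1]\to\mathbb R$.

\item[(F2)] \emph{Sign patterns} \cite{Warren,GJ}. A list of $p$ real polynomials of degree at most $\Delta$ in $n\leq p$ real variables realizes at most $(8\e\Delta p/n)^n$ sign patterns in $\{-,0,+\}^p$.

\item[(F3)] \emph{Vapnik's relative deviation inequality} \cite{AST}. Let $\hat P$ be the empirical measure of $M$ independent samples from $P$. Let $\mc B$ be a class of sets that cuts out at most $\mc N$ different subsets of any $2M$ points. Then for $t>0$
\begin{align}
\Prob\Big[\exists B\in\mc B:\ P(B)-\hat P(B)>t\sqrt{P(B)}\Big]\leq4\mc N\e^{-Mt^2/4}.
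\end{align}

\item[(F4)] \emph{Concentration on the unitary group} \cite{MM}. If $h:\mathrm U(M)\to\mathbb R$ is $\ell$-Lipschitz in the Hilbert--Schmidt norm and $U$ is Haar distributed, then $\Prob[h(U)\geq\bE h+t]\leq\exp(-Mt^2/(12\ell^2))$.
\end{enumerate}

We make two reductions for Lemmas~\ref{lem:test} and \ref{lem:random}. First, all moment operators in these lemmas live on tensor powers of the support of $\omega$, and $D_j$ can be computed there. Indeed, let $Q$ be the projector onto the support for one batch. Compression by $Q^{\otimes m}$ preserves $j$-separability. Conversely, a test on the support can be extended by zero, because $\id-Q^{\otimes m}$ is $j$-separable. Second, both lemmas are trivial if $k^2\sqrt\lambda>1$. Except in Appendix~\ref{app:cont}, we therefore assume
\begin{align}
\mc H_A=\CC^r,\qquad\omega=\sum_{x=1}^r\omega_x\proj x,\qquad0<\omega_x\leq\lambda,\qquad k^2\sqrt\lambda\leq1.
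\end{align}
With $g=\sqrt\omega\,\xi$ as in \eqref{eq:scrooge} and $\Pi_n$ the symmetric projector, Wick's theorem gives
\begin{align}
\Omega_n:=\bE\proj g^{\otimes n}=n!\,\Pi_n\omega^{\otimes n}.
\end{align}
We write $t_n=\Tr\,\Omega_n=\bE\norm g^{2n}$. The first lemma lets us replace Scrooge moments by Gaussian ones; compare Lemma~1 of Ref.~\cite{Mok}.

\begin{lemma}[Normalization]\label{lem:norm}
The sequence $t_n$ is nondecreasing, and $1\leq t_j^m\leq t_k\leq1+k^2\lambda\leq2$. Moreover,
\begin{align}
\norm{M^{(k)}_\omega-\Omega_k}_1\leq\bE\big|\norm g^{2k}-\norm g^2\big|\leq3k\sqrt\lambda.
\end{align}
\end{lemma}
\begin{proof}
Since $t_1=1$, Jensen's inequality gives monotonicity and $1\leq t_j^m\leq t_k$. Using $\Tr\,\omega^l\leq\lambda^{l-1}$ for each cycle of length $l$ of a permutation,
\begin{align}
t_n\leq\sum_{\pi\in S_n}\lambda^{n-\#\mathrm{cycles}(\pi)}=\prod_{i=0}^{n-1}(1+i\lambda)\leq\e^{n^2\lambda/2}.
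\end{align}
As $k^2\lambda\leq1$, this yields $t_k\leq1+k^2\lambda$ and $t_{2k}\leq1+(\e^2-1)k^2\lambda$. The first inequality in the displayed claim is the triangle inequality. The second follows from
$\bE(\norm g^{2k}-\norm g^2)^2=t_{2k}-2t_{k+1}+t_2\leq t_{2k}-1\leq9k^2\lambda$.
\end{proof}

Let $E$ be a test as in \eqref{eq:Dj}. Spectral decomposition of the tensor factors of $E$ and $\id-E$ gives a finite family
\begin{align}\label{eq:povm}
E_y=\bigotimes_{i=1}^m\proj{a_{y,i}},\qquad a_{y,i}\in(\CC^r)^{\otimes j},\qquad\sum_yE_y=\id,
\end{align}
such that $E$ is the sum of some of the $E_y$. The vectors $a_{y,i}$ are not normalized. Let $g_1,\ldots,g_m$ be independent copies of $g$, and define
\begin{align}
W_y(v_1,\ldots,v_m)=\prod_{i=1}^m\braket{a_{y,i}}{v_i^{\otimes j}},\qquad
w_y=\bE|W_y(g_1,\ldots,g_m)|^2=\Tr[E_y\Omega_j^{\otimes m}].
\end{align}
Then $\sum_yw_y=t_j^m$. If $w_y=0$, the polynomial $W_y$ vanishes identically and $y$ has zero weight under all moment operators. Such $y$ are omitted whenever we divide by $w_y$. We truncate with the increasing concave functions
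\begin{align}
\theta_T(u)=\frac{Tu}{T+u}\leq\min\{u,T\},\qquad\theta_\infty(u)=u,
\end{align}
and set
\begin{align}
H_y(v_1,\ldots,v_m)=w_y\,\theta_T\big(|W_y(v_1,\ldots,v_m)|^2/w_y\big).
\end{align}

\begin{lemma}[Decoupling the batches]\label{lem:decouple}
For every family \eqref{eq:povm} and every $T\in(0,\infty]$,
\begin{align}
\sum_y\big|\bE H_y(g,\ldots,g)-\bE H_y(g_1,\ldots,g_m)\big|\leq2k^2\sqrt\lambda.
\end{align}
In particular, $|\Tr[E(\Omega_k-\Omega_j^{\otimes m})]|\leq2k^2\sqrt\lambda$ for every test $E$ in \eqref{eq:Dj}.
\end{lemma}
\begin{proof}
Take $g$ independent of $g_1,\ldots,g_m$, and put $v_i=\sqrt\tau\,g+\sqrt{1-\tau}\,g_i$ for $\tau\in[0,1]$. These vectors are jointly circularly symmetric Gaussian. Each has the law of $g$, and $\bE\ket{v_i}\!\bra{v_l}=\tau\omega$ for $i\neq l$. The function $H_y$ is smooth, with derivatives of polynomial growth. Gaussian integration by parts therefore gives
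\begin{align}
\frac{\rmd}{\rmd\tau}\bE H_y(v_1,\ldots,v_m)=\sum_{i\neq l}\sum_x\omega_x\,\bE\big[\partial_{i,x}\bar\partial_{l,x}H_y\big],
\end{align}
where $\partial_{i,x}$ and $\bar\partial_{i,x}$ are the Wirtinger derivatives in the $x$th coordinate of $v_i$. Because $W_y$ is holomorphic, with $u=|W_y|^2/w_y$ we have
\begin{align}
\partial_{i,x}\bar\partial_{l,x}H_y=\big(\theta_T'(u)+u\theta_T''(u)\big)\,\partial_{i,x}W_y\ \overline{\partial_{l,x}W_y}.
\end{align}
The prefactor equals $T^2(T-u)/(T+u)^3$, or $1$ if $T=\infty$. It does not depend on $x$ and has modulus at most one. Introduce the vectors $b_{i,x}=\partial_{i,x}(v_i^{\otimes j})$ and the numbers
\begin{align}
\Gamma_y^{il}=\Big(\sum_x\omega_x\braket{a_{y,i}}{b_{i,x}}\braket{b_{l,x}}{a_{y,l}}\Big)\prod_{n\neq i,l}\braket{a_{y,n}}{v_n^{\otimes j}}.
\end{align}
The product form of $W_y$ gives $|\sum_x\omega_x\,\partial_{i,x}W_y\,\overline{\partial_{l,x}W_y}|=|W_y|\,|\Gamma_y^{il}|$. By the Cauchy--Schwarz inequality,
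\begin{align}\label{eq:CS}
\sum_y\Big|\frac{\rmd}{\rmd\tau}\bE H_y\Big|\leq\sum_{i\neq l}\bE\bigg[\Big(\sum_y|W_y|^2\Big)^{1/2}\Big(\sum_y|\Gamma_y^{il}|^2\Big)^{1/2}\bigg].
\end{align}

Both $|W_y|^2$ and $|\Gamma^{il}_y|^2$ are linear in $E_y$, so their sums over $y$ do not depend on the measurement. The first sum is $\prod_n\norm{v_n}^{2j}$. For the second, expand
\begin{align}
|\Gamma_y^{il}|^2=\sum_{x,x'}\omega_x\omega_{x'}\,
\braket{b_{i,x'}}{a_{y,i}}\braket{a_{y,i}}{b_{i,x}}\,
\braket{b_{l,x}}{a_{y,l}}\braket{a_{y,l}}{b_{l,x'}}
\prod_{n\neq i,l}|\braket{a_{y,n}}{v_n^{\otimes j}}|^2.
\end{align}
With the Gram matrices $(K_i)_{x'x}=\braket{b_{i,x'}}{b_{i,x}}$, the relation $\sum_yE_y=\id$ yields
\begin{align}
\sum_y|\Gamma_y^{il}|^2=\Tr[\omega K_i\omega K_l]\prod_{n\neq i,l}\norm{v_n}^{2j}.
\end{align}
For $c\in\CC^r$, the vector $\sum_xc_xb_{i,x}$ is a sum of $j$ tensors of norm $\norm c\norm{v_i}^{j-1}$. Hence $\norm{K_i}\leq j^2\norm{v_i}^{2j-2}$, and
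\begin{align}
\Tr[\omega K_i\omega K_l]\leq\norm{K_i}\norm{K_l}\Tr\,\omega^2\leq j^4\lambda\,\norm{v_i}^{2j-2}\norm{v_l}^{2j-2}.
\end{align}
The square bracket in \eqref{eq:CS} is thus at most $j^2\sqrt\lambda$ times a monomial of degree $2k-2$ in the norms $\norm{v_n}$. By H\"older's inequality, this monomial has expectation at most $t_{k-1}\leq2$. There are fewer than $m^2$ pairs $(i,l)$, so \eqref{eq:CS} is at most $2k^2\sqrt\lambda$. Integrating over $\tau$ proves the first claim. The second follows from the case $T=\infty$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

Let $(p_z,\psi_z)$ and $(p'_z,\psi'_z)$ be the two ensembles, with arbitrary unit vectors for outcomes of probability zero. Choose the phases so that $c_z:=\braket{\psi_z}{\psi'_z}\geq0$. This does not affect the moment operators, and the triangle inequality gives $\sum_z\sqrt{p_zp'_z}\,c_z\geq|\braket{\Psi}{\Psi'}|$.

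The vectors $\sum_z\sqrt{p_z}\ket{\psi_z}^{\otimes k}\ket z$ and $\sum_z\sqrt{p'_z}\ket{\psi'_z}^{\otimes k}\ket z$ purify the two moment operators. Since $c^k\geq kc-(k-1)$ for $c\geq0$ and $\sum_z\sqrt{p_zp'_z}\leq1$, their overlap satisfies
\begin{align}
\alpha:=\sum_z\sqrt{p_zp'_z}\,c_z^k\geq k|\braket{\Psi}{\Psi'}|-(k-1).
\end{align}
The trace distance does not increase under a partial trace, so
\begin{align}
D\big(M^{(k)}_\Psi,M^{(k)}_{\Psi'}\big)\leq\sqrt{1-\alpha^2}\leq\sqrt{2(1-\alpha)}\leq\sqrt{2k(1-|\braket{\Psi}{\Psi'}|)}\leq\sqrt k\,\norm{\Psi-\Psi'}.
\end{align}

For the last statement, let $h(v)=\norm v^{2-2k}\proj v^{\otimes k}$, which is homogeneous of degree two. The average of $M^{(k)}_\Psi$ over Haar-random bases is $M\,\bE h((\id\otimes\bra u)\ket\Psi)$, with $u$ a uniformly random unit vector of the bath. By homogeneity, this equals $\bE h((\id\otimes\bra\xi)\ket\Psi)$ for a standard Gaussian vector $\xi$ in $\CC^M$. The argument of $h$ is now Gaussian with covariance $\rho_A$, so the average is $M^{(k)}_{\rho_A}$. Choose purifications of $\rho$ and $\omega$ with overlap at least $1-D(\rho,\omega)$, average the first bound over the basis, and use convexity of $D$. \qed

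\section{Proof of Lemma~\ref{lem:test}}

Write the ensemble as $(p_z,\psi_z)$. Let $s=\Tr\,\Pi_j$, and let $\rmd\phi$ be the uniform probability measure on unit vectors in $\CC^r$. Measure each of the first $m-1$ batches with the effects $s\proj\phi^{\otimes j}\rmd\phi$ and $\id-\Pi_j$, and reject if the latter occurs. The densities of $\phi$ under $\proj{\psi_z}^{\otimes j}$ and under the unnormalized operator $\Omega_j$ are
\begin{align}
q_z(\phi)=s\,|\braket{\phi}{\psi_z}|^{2j},\qquad q(\phi)=s\,j!\,\bra\phi\omega\ket\phi^j.
\end{align}
Given the outcomes $\phi_1,\ldots,\phi_{m-1}$, form the list
\begin{align}
\mc L=\Big\{z:\ \prod_{i<m}q_z(\phi_i)\geq T\prod_{i<m}q(\phi_i)\Big\}.
\end{align}
On the last batch, measure the projector $Q_{\mc L}$ onto the span of $\{\psi_z^{\otimes j}:z\in\mc L\}$, and accept if it occurs. Let $E$ be the effect for acceptance. Both $E$ and $\id-E$ are $j$-separable, because the $j$-separable operators form a closed convex cone.

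We first bound the probability of accepting the Scrooge ensemble. Since $\norm{\Omega_j}\leq j!\lambda^j$, we have $\Tr[Q_{\mc L}\Omega_j]\leq j!\lambda^j|\mc L|$. Each $q_z$ is a probability density, so
\begin{align}
\Tr[E\,\Omega_j^{\otimes m}]\leq j!\lambda^j\sum_z\int\mathbf 1[z\in\mc L]\prod_{i<m}q(\phi_i)\,\rmd\phi_i\leq\frac{j!\lambda^jM}{T}.
\end{align}
Lemmas~\ref{lem:norm} and \ref{lem:decouple} then give
\begin{align}\label{eq:null}
\Tr[EM^{(k)}_\omega]\leq\frac{j!\lambda^jM}{T}+5k^2\sqrt\lambda.
\end{align}

Now let the input be $\ket{\psi_z}^{\otimes k}$. The test accepts with certainty if $z\in\mc L$. We can realize the outcomes as $\phi_i=\xi_i/\norm{\xi_i}$, where the $\xi_i$ are independent and have density $|\braket{\psi_z}{\xi}|^{2j}/j!$ with respect to the standard complex Gaussian measure. Then $X_i=|\braket{\psi_z}{\xi_i}|^2$ has density $x^j\e^{-x}/j!$, and $\bE\proj{\xi_i}=\id+j\proj{\psi_z}$. The norms $\norm{\xi_i}$ cancel in the likelihood ratio:
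\begin{align}
\sum_{i<m}\ln\frac{q_z(\phi_i)}{q(\phi_i)}=L_{m-1}-j\ln Z,\qquad Z=\prod_{i<m}\bra{\xi_i}\omega\ket{\xi_i}.
\end{align}
We have $\bE Z\leq(1+j\lambda)^m\leq\e^{k\lambda}<3$, so $\Prob[Z>m]\leq3/m$. Thus, for every $z$, the test accepts with probability at least $\Prob[L_{m-1}\geq\ln T+j\ln m]-3/m$. Averaging over $z$ and subtracting \eqref{eq:null} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:random}}

We first bound the weight lost by truncation, then show that truncated averages converge uniformly, and finally pass from independent Gaussian vectors to a random basis. The letter $C$ denotes absolute constants.

\begin{lemma}[Truncation]\label{lem:trunc}
For every family \eqref{eq:povm} and every finite $T>0$,
\begin{align}
\sum_y\bE H_y(g,\ldots,g)\geq1-\epsilon_T-2k^2\sqrt\lambda.
\end{align}
\end{lemma}
\begin{proof}
Fix $y$ with $w_y>0$ and write $g_i=\sqrt\omega\,\xi_i$. Let $v_i$ be the unit vector proportional to $\Pi_j\sqrt\omega^{\,\otimes j}a_{y,i}$. Then
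\begin{align}
\frac{|W_y(g_1,\ldots,g_m)|^2}{w_y}=\prod_{i=1}^m\frac{|\braket{v_i}{\xi_i^{\otimes j}}|^2}{j!}.
\end{align}
Condition on $\norm{\xi_i}$ and on all $\xi_l$ with $l\neq i$. The direction of $\xi_i$ remains uniform, and $u\mapsto\theta_T(cu)$ is concave for every $c\geq0$. By (F1), replacing $v_i$ with $\ket1^{\otimes j}$ does not increase the expectation of $\theta_T$ of the product. Doing this for $i=1,\ldots,m$ in turn gives
\begin{align}
\bE H_y(g_1,\ldots,g_m)\geq w_y\,\bE\theta_T(Y),\qquad Y=\prod_{i=1}^m\frac{|\braket{1}{\xi_i}|^{2j}}{j!}.
\end{align}
The variables $|\braket1{\xi_i}|^2$ are independent and exponentially distributed, and $\bE Y=1$. Reweighting their law by $Y$ turns them into $X_1,\ldots,X_m$, and turns $Y$ into $\e^{L_m}$. Therefore
\begin{align}
1-\bE\theta_T(Y)=\bE\Big[Y\,\frac{Y}{T+Y}\Big]=\epsilon_T.
\end{align}
Now sum over $y$, use $\sum_yw_y=t_j^m\geq1$, and apply Lemma~\ref{lem:decouple}.
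\end{proof}

\begin{lemma}[Uniform lower bound]\label{lem:uniform}
Let $g^{(1)},\ldots,g^{(M)}$ be independent copies of $g$, and let $R=M/r^j\geq m\geq2$. There is a random variable $\kappa\geq0$ with $\bE\kappa\leq C\sqrt{m\ln R/R}$ such that
\begin{align}
\frac1M\sum_{z=1}^Mf(g^{(z)})\geq\bE f(g)-\kappa\sqrt{T\,\bE f(g)}
\end{align}
holds simultaneously for all functions $f(v)=\theta_T\big(\prod_{i=1}^m|\braket{a_i}{v^{\otimes j}}|^2\big)$ with $a_i\in(\CC^r)^{\otimes j}$ and finite $T>0$.
\end{lemma}
\begin{proof}
Let $\mc B$ be the class of sets $\{v:\prod_i|\braket{a_i}{v^{\otimes j}}|^2>1\}$. For fixed $v$, membership is decided by the sign of a polynomial of degree at most $2m$ in the $2mr^j\leq2M$ real coordinates of $a_1,\ldots,a_m$. By (F2), $\mc B$ cuts out at most
\begin{align}
\mc N=\Big(\frac{8\e\cdot2m\cdot2M}{2mr^j}\Big)^{2mr^j}=(16\e R)^{2mr^j}
\end{align}
subsets of any $2M$ points. Let $P$ be the law of $g$ and $\hat P$ the empirical measure. Let $\kappa$ be the smallest nonnegative number such that $P(B)-\hat P(B)\leq\kappa\sqrt{P(B)}$ for all $B\in\mc B$. Integrating the tail bound (F3) gives
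\begin{align}
\bE\kappa^2\leq\frac4M\big(1+\ln(4\mc N)\big)\leq C\,\frac{m\ln R}{R}.
\end{align}
For $0<u<T$ the set $\{f>u\}$ belongs to $\mc B$, as one sees by rescaling $a_1$. Since $0\leq f<T$,
\begin{align}
\bE f(g)-\frac1M\sum_zf(g^{(z)})=\int_0^T(P-\hat P)(f>u)\,\rmd u\leq\kappa\int_0^T\sqrt{P(f>u)}\,\rmd u\leq\kappa\sqrt{T\,\bE f(g)},
\end{align}
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\emph{Independent Gaussian vectors.}
Put $\hat\Omega=\frac1M\sum_z\proj{g^{(z)}}^{\otimes k}$. Let $E$ be any test in \eqref{eq:Dj}, which may depend on the sample, and refine it as in \eqref{eq:povm}. Let $h_y=\bE H_y(g,\ldots,g)$, where the expectation is over a fresh vector $g$ only. Since $\theta_T(u)\leq u$, we have $h_y\leq\Tr[E_y\Omega_k]$. For the same reason, and by Lemma~\ref{lem:uniform} applied to $f(v)=H_y(v,\ldots,v)/w_y$,
\begin{align}
\Tr[E_y\hat\Omega]\geq\frac1M\sum_zH_y(g^{(z)},\ldots,g^{(z)})\geq h_y-\kappa\sqrt{Tw_yh_y}.
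\end{align}
Hence
\begin{align}
\Tr[E_y(\Omega_k-\hat\Omega)]\leq\big(\Tr[E_y\Omega_k]-h_y\big)+\kappa\sqrt{Tw_yh_y}.
\end{align}
Both terms on the right are nonnegative. When we sum over the $y$ that make up $E$, we may therefore extend the sum on the right to all $y$. We have $\sum_yw_y\leq2$ and $\sum_yh_y\leq t_k\leq2$. The Cauchy--Schwarz inequality and Lemmas~\ref{lem:norm} and \ref{lem:trunc} give
\begin{align}\label{eq:core}
\max_E\Tr[E(\Omega_k-\hat\Omega)]\leq t_k-\big(1-\epsilon_T-2k^2\sqrt\lambda\big)+2\kappa\sqrt T\leq\epsilon_T+3k^2\sqrt\lambda+2\kappa\sqrt T.
\end{align}

Next define $\ket G=M^{-1/2}\sum_z\ket{g^{(z)}}\ket z$ and $\ket{\hat G}=\ket G/\norm G$. Measuring $\ket{\hat G}$ in the basis $\{\ket z\}$ gives
\begin{align}
\norm G^2M^{(k)}_{\hat G}=\frac1M\sum_z\norm{g^{(z)}}^{2-2k}\proj{g^{(z)}}^{\otimes k}.
\end{align}
The variable $\norm G^2$ has mean one and variance $\Tr[\omega^2]/M\leq\lambda$. With Lemma~\ref{lem:norm}, this shows $\bE\norm{M^{(k)}_{\hat G}-\hat\Omega}_1\leq\sqrt\lambda+3k\sqrt\lambda$. Combining this with $\norm{M_\omega^{(k)}-\Omega_k}_1\leq3k\sqrt\lambda$ and \eqref{eq:core}, we obtain
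\begin{align}\label{eq:gauss}
\bE D_j\big(M^{(k)}_{\hat G},M^{(k)}_\omega\big)\leq\epsilon_T+C\sqrt{\frac{Tm\ln R}{R}}+10k^2\sqrt\lambda.
\end{align}

\emph{From Gaussian vectors to a random basis.}
As in Ref.~\cite{WR}, we describe the random basis by a random isometry. By the Schmidt decomposition, measuring $\ket\Psi$ in a Haar-random basis is equivalent to measuring
\begin{align}
\ket{\Psi_V}=\sum_{x,z}\sqrt{\omega_x}\,V_{zx}\ket x\ket z
\end{align}
in the fixed basis $\{\ket z\}$, where $V:\CC^r\to\CC^M$ is a uniformly random isometry. We realize it as $V=\Xi(\Xi^\dagger\Xi)^{-1/2}$, where $\Xi$ is an $M\times r$ matrix of independent standard complex Gaussians. We use the same matrix to define $\ket{g^{(z)}}=\sum_x\sqrt{\omega_x}\,\Xi_{zx}\ket x$.

With $\Sigma=\Xi^\dagger\Xi/M$ we have $\Xi/\sqrt M-V=V(\sqrt\Sigma-\id)$. Every entry of $\Sigma-\id$ has mean zero and variance $1/M$, so
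\begin{align}
\bE\norm{G-\Psi_V}^2=\bE\,\Tr\big[\omega(\sqrt\Sigma-\id)^2\big]\leq\bE\,\Tr\big[\omega(\Sigma-\id)^2\big]=\frac rM\leq\frac1R.
\end{align}
Since $\norm{\hat G-\Psi_V}\leq2\norm{G-\Psi_V}$, Lemma~\ref{lem:cont} yields $\bE D(M^{(k)}_{\hat G},M^{(k)}_{\Psi_V})\leq2\sqrt{k/R}$. Together with \eqref{eq:gauss}, $T\geq1$ and $R\geq2$, this proves the bound of Lemma~\ref{lem:random} in expectation over the basis.

\emph{Concentration.}
For bath unitaries $U,U'$, the Schmidt decomposition gives $\norm{(\id\otimes(U-U'))\Psi}\leq\sqrt\lambda\,\norm{U-U'}_2$. By Lemma~\ref{lem:cont}, the function
\begin{align}
U\mapsto D_j\big(M^{(k)}_{(\id\otimes U)\Psi},M^{(k)}_\omega\big)
\end{align}
is therefore $\sqrt{k\lambda}$-Lipschitz. By (F4), it exceeds its mean by more than $\sqrt{12k\lambda}$ with probability at most $\e^{-M}$. This deviation is absorbed in the term $Ck^2\sqrt\lambda$. \qed

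\end{document}
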